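\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Approximating Multilinear Maximin: A Tight Trade-Off Between Time and Ratio Under the Randomized Satisfiability Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a game with $T$ players, $m$ actions per player, and nonnegative payoff matrices $A_1,\dots,A_T$, given by their $N=Tm^T$ entries. Its {\it maximin value} $\lambda_*$ is the largest payoff that independent mixed strategies can give to all players at once. Kalantari's {\it Multilinear Minimax Relaxation} (MMR) bounds $\lambda_*$ by the value $\lambda^*$ of a linear program. He asked which games are {\it gap-free}, meaning that $\lambda^*=\lambda_*$. Let $\ell=\min\{m,T\}$. Rounding the linear program approximates $\lambda_*$ within the factor $\ell^{T-1}$.

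We determine how much time any substantial improvement requires. Let $m=\lceil T^\nu\rceil$ for a fixed rational $\nu>0$. Assume the Satisfiability Hypothesis for randomized algorithms: for no $\delta>0$ can 3SAT with $n$ clauses be solved in time $2^{O(n^{1-\delta})}$. We prove the following.

$\bullet$ For each fixed $\gamma\in(0,1)$, the factor $\ell^{(1-\gamma)T}$ is achievable in time $N^{O(\ell^{\gamma})}$. It is not achievable in time $N^{O(\ell^{\gamma_0})}$ for any $\gamma_0<\gamma$.

$\bullet$ Consequently, the exponent in the guarantee of MMR is asymptotically optimal among polynomial-time algorithms. For $\nu\le1$, no such algorithm achieves the factor $N^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

$\bullet$ The same lower bounds hold for distinguishing gap-free games from games with $\lambda^*/\lambda_*>\ell^{(1-\gamma)T}$. They also hold for deciding whether a given strict Nash Equilibrium is Pareto efficient, or is improved upon by this factor for every player.

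The main tool is a connectivity theorem for random restrictions of colored graphs.
\end{abstract}

\section{Introduction} \label{sec1}

By von Neumann's Minimax Theorem \cite{Von}, the order in which the two players of a zero-sum game commit to mixed strategies does not affect its value, and this value can be found by linear programming. Nash \cite{Nash} proved that equilibria exist for any number of players and arbitrary payoffs. His theorem supplies neither an efficient algorithm nor an assurance that the players do well.

Kalantari \cite{Kal} proposed a way to bring linear programming to bear on general games. Let $S_m$ be the unit simplex in $\mathbb{R}^m$, let $\Delta=(S_m)^T$, and let $A_t[p]$ be the expected payoff of player $t$ at the profile $p\in\Delta$. Set
\begin{equation} \label{values}
\lambda^*=\min_{\alpha\in S_T}\max_{p\in\Delta}\sum_{t=1}^T\alpha_tA_t[p],
\qquad
\lambda_*=\max_{p\in\Delta}\min_{1\le t\le T}A_t[p].
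\end{equation}
Under a profile attaining $\lambda_*$, the worst-off player does at least as well as the worst-off player of any Nash Equilibrium. The number $\lambda^*\ge\lambda_*$ is the value of a linear program, the {\it Multilinear Minimax Relaxation} (MMR). In \cite{Kal} its solution is rounded to a profile by taking $T$-th roots, and the loss is measured by a multiplicative factor. The characterization of {\it gap-free} games, those with $\lambda^*=\lambda_*$, is left open there for three or more players.

The success of this approach depends on two questions. Can some other efficient method lose much less than MMR does? If not, can one at least recognize the games in which the relaxation is exact? We answer both questions negatively for nonnegative games in which $m$ is a fixed power of $T$, assuming the randomized Satisfiability Hypothesis. In fact we determine the whole trade-off. With $\ell=\min\{m,T\}$, MMR loses a factor of about $\ell$ per player. Reducing this to $\ell/K$ per player is possible in time $N^{O(K)}$. When $K=\ell^\gamma$ with $0<\gamma<1$ fixed, the exponent $K$ cannot be replaced by any smaller power of $K$.

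The value $\lambda_*$ is an instance of the team-maxmin value of von Stengel and Koller \cite{VonS}. Borgs et al. \cite{Borgs} and Hansen et al. \cite{Hansen} proved that values of this kind are NP-hard to approximate within an inverse polynomial additive error. In these results the opponent of the team has a number of actions polynomial in the input size. In (\ref{values}) it has only $T\le\log_2N$ actions, and the problem is solvable in quasi-polynomial time by the support enumeration algorithm of \cite{Hansen}. For an opponent with few actions, \cite{Hansen} proves W[1]-hardness, again for a small additive error. Basilico et al. \cite{Basilico} showed that correlation can raise the value of a nonnegative team game by the factor $m^{T-1}$ and by no more, and they gave a matching rounding procedure. This limits one particular relaxation. Our lower bound concerns all algorithms, and we know of no earlier hardness factor of the form $\ell^{\Omega(T)}$ for (\ref{values}).

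Additive approximation is a different problem. Sampling is effective for it, see Babichenko et al. \cite{BBP}, and Golowich \cite{Golowich} gives tight conditional trade-offs between time and additive error for two-player problems. A constant additive error says little when $\lambda_*$ is small compared with the largest payoff.

Our reduction lets actions describe assignments to random subsets of the variables of a formula. This idea comes from the birthday repetition of Aaronson et al. \cite{AIM}, and the closest analysis is the agreement theorem of Dinur and Manurangsi \cite{DM}. The new difficulty is that a mixed strategy may offer a long list of assignments for the same subset. We must handle lists so long that each assignment is used only $\ell^{\varepsilon}$ times. The resulting agreement graph is very sparse. We show that it has a subgraph in which, for almost every variable, the assignments mentioning that variable form a connected set. To find the subgraph we maximize a density ratio, as in Tomon's work on rainbow subdivisions \cite{Tomon}, which also samples colors at random. Our spectral sampling step is in the spirit of the theorem of Alon and Roichman \cite{AR}.

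The article is organized as follows. Section \ref{sec2} states the main theorem and its consequences. Section \ref{sec3} proves the upper bounds, which are elementary. Section \ref{sec4} proves the connectivity theorem. Section \ref{sec5} applies it to partial assignments of a formula. Section \ref{sec6} constructs the game and proves the lower bound. We close with final remarks.

\section{Multilinear Minimax and Maximin} \label{sec2}

We write $[k]=\{1,\dots,k\}$. Logarithms and the entropy $H$ are to base $2$. Throughout, $T,m\ge2$ and
$$N=Tm^T,\qquad \ell=\min\{m,T\},\qquad \lambda(p)=\min_tA_t[p].$$
Payoffs are nonnegative rational numbers of bit length $N^{O(1)}$. An algorithm {\it achieves the factor} $r$ if it outputs a number in $[\lambda_*/r,\lambda_*]$. Our algorithms also output a profile of that value.

\subsection{A Game Theoretic Interpretation}

As in \cite{Kal}, let a {\it Meta-Player} name one of the $T$ players and pay that player's payoff. The $T$ players act as a team against the Meta-Player. If they randomize independently they can secure $\lambda_*$. If they can draw a pure profile from an arbitrary joint distribution $Q$, then by von Neumann's theorem they can secure
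\begin{equation} \label{DLP}
\lambda^*=\max_Q\min_t\widehat A_t[Q],
\end{equation}
where $\widehat A_t[Q]$ is the expectation of $A_t$ under $Q$.

\subsection{The Trade-Off Theorem}

Lower bounds for problems solvable in quasi-polynomial time have usually rested on the Exponential Time Hypothesis. A refutation of that hypothesis appeared in October 2026 \cite{OpenAI}, and we do not use it. We use the Satisfiability Hypothesis of Stearns and Hunt \cite{SH}, see Brunner et al. \cite{Brunner}, which is compatible with $2^{o(n)}$-time algorithms for 3SAT. We need it for randomized algorithms.

\medskip
\noindent{\bf Randomized Satisfiability Hypothesis (RSH).} For no $\delta>0$ is there a bounded-error algorithm that decides 3SAT with $n$ clauses in time $2^{O(n^{1-\delta})}$.

\begin{theorem} \label{main} {\bf (Trade-Off for Multilinear Maximin)}

(I) Every nonnegative game has $\lambda^*\le\ell^{T-1}\lambda_*$, and this factor is attained. A profile $p$ with $\lambda(p)\ge\ell^{1-T}\lambda^*$ is computable in polynomial time.

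(II) For every nonnegative game and every integer $1\le K\le\ell$, a profile $p$ with $\lambda(p)\ge(K/4\ell)^T\lambda_*$ is computable in time $N^{O(K)}$.

(III) Assume RSH. Fix rational numbers $\nu>0$ and $0<\gamma_0<\gamma<1$. Consider games with $m=\lceil T^\nu\rceil$ and integer payoffs in $[0,N]$, in which
$$\lambda^*=R:=\lceil2\ell^{1-\gamma}\rceil^T$$
and a given strict pure Nash Equilibrium $p^0$ pays $1$ to every player. No bounded-error algorithm with running time $N^{O(\ell^{\gamma_0})}$ distinguishes the following two cases.

\quad (a) $\lambda_*=R$, and some Nash Equilibrium pays every player at least $R$.

\quad (b) $\lambda_*=1$, and every $p\in\Delta$ other than $p^0$ pays some player less than $1$.
\end{theorem}

Part (I) combines the rounding procedures of \cite{Kal} and \cite{Basilico}. Part (II) is a variant of support enumeration. Part (III) is the main result.

\begin{corollary} \label{cor}
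Assume RSH, and consider nonnegative games with $m=\lceil T^\nu\rceil$ for a fixed rational $\nu>0$. Fix $\varepsilon\in(0,1)$.

(1) For fixed $\gamma\in(0,1)$ and large $T$, the factor $\ell^{(1-\gamma)T}$ is achievable in time $N^{O(\ell^\gamma)}$, but not in time $N^{O(\ell^{\gamma_0})}$ for any $\gamma_0<\gamma$.

(2) No polynomial-time algorithm achieves the factor $\ell^{(1-\varepsilon)T}$. If $\nu\le1$, none achieves $N^{1-\varepsilon}$.

(3) Gap-free games cannot be recognized in time $N^{O(\ell^{1-\varepsilon})}$. The same holds for deciding whether a given strict Nash Equilibrium is Pareto efficient in $\Delta$.
\end{corollary}

\begin{proof}
For the algorithm in (1), take $K=\lceil4\ell^\gamma\rceil$ in (II). An algorithm that achieves a factor below $R$ distinguishes (a) from (b). This gives the lower bound in (1), after replacing $\gamma_0$ and $\gamma$ by positive rational numbers between them. Statement (2) follows, since $N=T\ell^T$ when $\nu\le1$. For (3), apply (III) with $1-\varepsilon\le\gamma_0<\gamma<1$.
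\end{proof}

\begin{remark}
For $m=T$, the algorithm of \cite[Theorem 3]{Hansen} compares $\lambda_*$ with the rational number $\lambda^*$ in time $N^{O(T)}$. Here $T=\Theta(\log N/\log\log N)$. So under RSH the time needed to recognize gap-free games with $T$ players and $T$ actions is $N^{(\log N)^{1-o(1)}}$.
\end{remark}

\section{Approximating the Maximin Value} \label{sec3}

We use two facts. First, in a zero-sum matrix game with at most $K$ columns, the row player has an optimal strategy supported on at most $K$ rows \cite{Shapley}. Such a strategy can be found by linear programming. Second, since payoffs are nonnegative, if $p'\ge cp$ coordinatewise then $A_t[p']\ge c^TA_t[p]$.

\begin{proof}[Proof of Theorem \ref{main}, (I) and (II)]
(I): Let $Q^*$ be optimal in (\ref{DLP}), with positive entries $q_1,\dots,q_s$ and $s\le T$. Put $Z=\sum_jq_j^{1/T}$. Each player independently chooses $j$ with probability $q_j^{1/T}/Z$ and plays her action in the $j$-th pure profile. That profile then has probability at least $q_j/Z^T$. By concavity $Z^T\le s^{T-1}\le T^{T-1}$. This gives the factor $T^{T-1}$.

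Alternatively, let the first player use her marginal under $Q^*$, and let the others play uniformly. Every pure profile then has at least $m^{1-T}$ times its probability under $Q^*$. This gives the factor $m^{T-1}$. Example \ref{ex} shows that $\ell^{T-1}$ is attained.

(II): Call a strategy {\it simple} if it is uniform on a multiset of $2K$ actions. There are at most $m^{2KT}\le N^{2K}$ profiles of simple strategies. Given a strategy $x$ and at most $K$ actions, some simple strategy is at least $x/2$ on those actions. Indeed, take $\lceil Kx_j\rceil$ copies of each such action $j$, and fill the multiset arbitrarily.

Suppose $m\le T$, and let $p$ attain $\lambda_*$. Each player has at most $K$ actions of probability above $1/K$. Choose a simple strategy for those actions as above, and average it with the uniform strategy. The result is at least $\min\{1/4,K/2m\}\ge K/4m$ times the original strategy. So it suffices to enumerate all profiles of this form.

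Suppose $m>T$. Divide the payoff matrices into $\lceil T/K\rceil\le2T/K$ groups of size at most $K$. Fix a group and start from a profile attaining $\lambda_*$. Apply the first fact to one player at a time. This gives a profile with supports of size at most $K$ that yields at least $\lambda_*$ on every matrix of the group. Hence some simple profile yields at least $2^{-T}\lambda_*$ on the group, and enumeration finds one. Now let each player average her strategies over the groups. By the second fact every payoff is at least $(K/4T)^T\lambda_*$.
\end{proof}

\begin{example} \label{ex}
Assign to each player $t$ a favorite action in $[\ell]$, using every element of $[\ell]$. Let $A_t$ be $1$ if all players choose the favorite of $t$, and $0$ otherwise. Then $\lambda^*=1/\ell$. For $p\in\Delta$, the arithmetic-geometric mean inequality gives $\lambda(p)^\ell\le\prod_i\prod_{j\le\ell}p_i(j)\le\ell^{-\ell T}$. Equality holds when all players are uniform on $[\ell]$. Thus $\lambda_*=\ell^{-T}$.
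\end{example}

\begin{remark}
In \cite{Kal} the bound $\lambda^*/T$ is stated for the $T$-th root solution, under a side condition on the rounded payoffs. Example \ref{ex} shows that for $T\ge3$ this bound does not extend to all nonnegative games.
\end{remark}

\section{A Connectivity Theorem for Colored Graphs} \label{sec4}

Fix integers $h\ge1$ and $k,\kappa,D\ge2$. We call the elements of $[\kappa]$ {\it colors}, the elements $r\in[h]$ {\it levels}, and the pairs $(r,s)\in[h]\times\{0,1\}$ {\it slots}.

A {\it cube system} consists of a nonempty set $X\subseteq[k]$, a map $u_{r,s}:X\to[\kappa]$ for each slot,  and a partition $\mathcal P_\sigma$ of $X$ for each $\sigma\in\{0,1\}^h$. The parts are called {\it cells}. We require that every cell of $\mathcal P_\sigma$ has at most $D$ elements, and that on it, for every level $r$,
$$u_{r,\sigma_r}\text{ is constant},\qquad u_{r,1-\sigma_r}\text{ is injective}.$$
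Restricting the maps and the partitions to a nonempty subset of $X$ gives another cube system.

The {\it graph} $G=(V,E)$ of the system has the cells as vertices, with cells of different partitions regarded as different. A cell $v\in\mathcal P_\sigma$ has {\it type} $\sigma$. Its {\it color at level $r$}, written $u_r(v)$, is the value of $u_{r,\sigma_r}$ on it. For each $t\in X$ and each pair of types differing only in coordinate $r$, an {\it edge of level $r$} joins the two cells of these types that contain $t$. Thus each $t$ contributes a copy of the $h$-dimensional cube. We have $|V|\le2^hk$, and the following property.

\medskip
\noindent$(*)$ A vertex $v$ has exactly $|v|$ edges of level $r$. Their other endpoints have distinct colors at level $r$, and have the same colors as $v$ at all other levels.
\medskip

Set $\tau=1/\log(2^hk)$. For $0<c\le1$, put $\theta=c^2\tau^2/(8h)$. The system is {\it $c$-expanding} if every cell has at least $cD$ elements, and every $f:V\to\mathbb{R}$ satisfies
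\begin{equation} \label{poincare}
\sum_{vv'\in E}\big(f(v)-f(v')\big)^2\ge\theta D\min_{y\in\mathbb{R}}\sum_{v\in V}\big(f(v)-y\big)^2.
\end{equation}

\subsection{Finding an Expanding Subsystem}

\begin{lemma} \label{extract}
Let $0<\xi\le1$. Suppose a cube system has at least $\xi k$ elements, and each of its partitions has at most $k/D$ cells. Then some restriction of it is $c$-expanding with $c=\xi/2^{h+1}$.
\end{lemma}

\begin{proof}
For a nonempty subset $X$ of the elements, let $V(X)$ be the set of cells meeting $X$. Choose $X$ to maximize $|X|/|V(X)|^{1+\tau}$, restrict to $X$, and write $V=V(X)$. Every set of at most $2^hk$ cells has cardinality whose $\tau$-th power is at most $2$. Comparison with the full system therefore gives
$$\frac{|X|}{|V|}\ge\frac12\cdot\frac{\xi k}{2^hk/D}=cD.$$

Let $W\subseteq V$ have $|W|=y|V|$. By maximality, at most $y^{1+\tau}|X|$ elements of $X$ have all their cells in $W$. Apply this with $W$ the complement of a single cell. It follows that the cell has at least $|X|/|V|\ge cD$ elements.

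Now let $0<y\le1/2$. The number of elements with cells both inside and outside $W$ is at least
$$|X|\big(1-y^{1+\tau}-(1-y)^{1+\tau}\big)\ge|X|\,y\,(1-2^{-\tau})\ge\frac{\tau cD}{2}|W|.$$
The cube is connected, so each of these elements contributes an edge leaving $W$. Different elements contribute different edges. Thus the edge isoperimetric number of $G$ is at least $\tau cD/2$, and its maximum degree is at most $hD$. By Cheeger's inequality \cite{Mohar}, the second smallest Laplacian eigenvalue is at least the square of the isoperimetric number divided by twice the maximum degree. This is (\ref{poincare}).
\end{proof}

\subsection{Random Restriction of Colors}

Let $U=(U^{r,s})$ be a family of sets of colors, one for each slot. Let $G[U]$ be the subgraph induced by the vertices $v$ with $u_r(v)\in U^{r,\sigma_r}$ for all $r$, where $\sigma$ is the type of $v$. We call $U$ {\it $\rho$-random} if each color belongs to each $U^{r,s}$ independently with probability $\rho$.

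A vertex survives only with probability $\rho^h$. Nevertheless, the next theorem needs only $\rho D$ to be large, and not $\rho^hD$. This is what will make the trade-off tight.

\begin{theorem} \label{connect} {\bf (Connectivity)}
Let $G$ be the graph of a $c$-expanding cube system, and let $U$ be $\rho$-random with $0<\rho\le1$. The probability that $G[U]$ is empty or disconnected is at most
\begin{equation} \label{failure}
h2^{h+2}k\exp\big(-(c/22)^{2h}\theta\rho D/8\big).
\end{equation}
\end{theorem}

\begin{proof}
We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} in the following form. Let $Y$ be a sum of independent positive semidefinite operators of norm at most $B$ on a space of dimension $M$. If $\mathbb{E}Y\succeq\mu I$, then $Y\succeq(\mu/2)I$ except with probability at most $Me^{-\mu/(8B)}$. One summand may be deterministic with arbitrary norm, since it can be split into small pieces.

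Reveal the $2h$ sets $U^{r,s}$ one at a time, deleting vertices as we go. A vertex of type $\sigma$ {\it uses} the slots $(r,\sigma_r)$, $r\in[h]$. An edge uses the $h+1$ slots used by its endpoints. At each stage, give a surviving vertex or edge the weight $w=\rho^{-j}$, where $j$ is the number of revealed slots that it uses.

{\it Degrees.} Consider a vertex $v$ of $G$ of type $\sigma$ and a level $r$. By $(*)$, the number of its level-$r$ neighbors whose color at level $r$ lies in $U^{r,1-\sigma_r}$ is binomial with mean $\rho|v|\ge c\rho D$. Except with probability $2h|V|e^{-c\rho D/8}$, all these numbers lie between half and twice their means. In that event, at every stage, every surviving $v$ and every level $r$ satisfy
\begin{equation} \label{degree}
\frac{cD}{2}\,w(v)\le\sum_{e\ni v,\ e\text{ of level }r}w(e)\le2D\,w(v),
\end{equation}
where the sum is over surviving edges. This is because a level-$r$ neighbor of $v$ shares its other slots and colors with $v$. In particular, a nonempty surviving graph has vertices of every type.

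{\it The invariant.} Let $\mathcal E(f)=\sum_{vv'}w(vv')(f(v)-f(v'))^2$ be the energy on the current graph. We maintain that the graph is nonempty and that
\begin{equation} \label{invariant}
\mathcal E(f)\ge\theta'D\min_y\sum_vw(v)\big(f(v)-y\big)^2\quad\text{for all }f.
\end{equation}
Initially this holds with $\theta'=\theta\le1$. We show that each step multiplies $\theta'$ by $c/22$.

Suppose that $(r,s)$ is the next slot. Call a current vertex {\it inner} if it uses this slot, and {\it outer} otherwise. Outer vertices survive the step, so the graph stays nonempty. Let $I_u$ be the set of inner vertices with color $u$ at level $r$. An edge between inner vertices has a level other than $r$. Hence no edge joins two different sets $I_u$.

For a function $f$ on the outer vertices, write $\|f\|^2=\sum_{v\text{ outer}}w(v)f(v)^2$. Let $\mathcal E_0(f)$ be the energy of the edges between outer vertices. For $u\in[\kappa]$, let $\mathcal E_u(f)$ be the minimum, over extensions of $f$ to $I_u$, of the energy of the edges meeting $I_u$. These are positive semidefinite quadratic forms. By $(*)$, an outer vertex $v$ has at most one edge to $I_u$. This edge has weight $w(v)$, because $(r,s)$ is not yet revealed. Extending $f$ by zero therefore shows that
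$$\mathcal E_u(f)\le\|f\|^2\quad\text{for all }u\in[\kappa].$$

Restrict these forms to the functions with weighted mean zero on the outer vertices. The minimizing extensions to the sets $I_u$ can be made simultaneously. So (\ref{invariant}) gives $\mathcal E_0(f)+\sum_{u\in[\kappa]}\mathcal E_u(f)\ge\theta'D\|f\|^2$. Apply the matrix Chernoff inequality with $B=1/\rho$. Except with conditional probability $|V|e^{-\theta'\rho D/8}$, every such $f$ satisfies
\begin{equation} \label{sampled}
\mathcal E_0(f)+\frac1\rho\sum_{u\in U^{r,s}}\mathcal E_u(f)\ge\frac{\theta'D}{2}\|f\|^2.
\end{equation}

Let $w'$ and $\mathcal E'$ be the weights and the energy after the step. Take any function $f$ on the new graph, and subtract a constant so that its weighted mean on the outer vertices is zero. The left side of (\ref{sampled}) is at most $\mathcal E'(f)$, so
$$\|f\|^2\le\frac{2}{\theta'D}\mathcal E'(f).$$
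Every level-$r$ edge joins an inner vertex $v$ to an outer vertex $v'$. Sum the inequality $f(v)^2\le2(f(v)-f(v'))^2+2f(v')^2$ over these edges with their new weights. By (\ref{degree}),
$$\frac{cD}{2}\sum_{v\text{ inner}}w'(v)f(v)^2\le2\mathcal E'(f)+4D\|f\|^2\le\frac{10}{\theta'}\mathcal E'(f).$$
Together these give $\sum_vw'(v)f(v)^2\le22\,\mathcal E'(f)/(c\theta'D)$. This completes the step.

After $2h$ steps the graph is $G[U]$. It is nonempty and satisfies (\ref{invariant}) with $\theta'>0$, so it is connected. The failure probabilities add up to at most (\ref{failure}).
\end{proof}

\section{Partial Assignments of a Formula} \label{sec5}

In this section we associate $k$ tests with a formula. Each test asks a number of teams for partial assignments, called labels. If the formula is satisfiable, a short list of labels serves all the tests. If it is far from satisfiable, we show that labels can hardly be reused.

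\subsection{Separating Maps}

Call maps $\varphi_1,\dots,\varphi_g:\mathcal X\to[M]$ {\it $(D,\eta)$-separating} if $\sum_j|\varphi_j(X)|\ge(1-\eta)g|X|$ for all $X\subseteq\mathcal X$ with $|X|\le D$. These are lossless expanders, and the following facts about them are standard, see e.g. \cite{TUZ}.

\begin{lemma} \label{hash}
Let $0<\eta<1$.

(1) If $M\ge6D/\eta$ and $g\ge\eta^{-1}\log(100|\mathcal X|)$, then independent uniformly random maps are $(D,\eta)$-separating with probability at least $0.98$.

(2) Suppose the maps are $(D,\eta)$-separating and $|X|\le D$. Then at most $2\eta g|X|$ pairs $(x,j)\in X\times[g]$ have $\varphi_j(x)\in\varphi_j(X\setminus\{x\})$.

(3) Suppose the maps are $(D,\eta)$-separating and a random variable $Y$ takes at most $D$ values in $\mathcal X$. Then $\frac1g\sum_jH(\varphi_j(Y))\ge H(Y)-1-\eta\log D$.
\end{lemma}

\begin{proof}
(1): Order $X$, and call $(x,j)$ a {\it repeat} if $\varphi_j(x)=\varphi_j(x')$ for an earlier $x'\in X$. Expose the values one at a time. Each pair is a repeat with conditional probability at most $D/M$. So the probability of at least $y=\lceil\eta g|X|\rceil$ repeats is at most
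$$\binom{g|X|}{y}\Big(\frac DM\Big)^y\le\Big(\frac{eD}{\eta M}\Big)^y\le2^{-y}\le(100|\mathcal X|)^{-|X|}.$$
The sum over nonempty sets $X$ is at most $1/99$.

(2): There are at most $\eta g|X|$ repeats. A fiber of size $f\ge2$ contains $f-1\ge f/2$ of them.

(3): Order the values of $Y$ by their probabilities $\pi_1\ge\pi_2\ge\cdots$. Let $e_i$ be the fraction of $j$ for which the $i$-th value is a repeat. Every initial segment satisfies $\sum_{i\le y}e_i\le\eta y$. Summation by parts gives $\sum_i\pi_ie_i\le\eta$. Hence guessing $Y$ to be the earliest preimage of $\varphi_j(Y)$ fails with probability at most $\eta$, on average over $j$. The claim follows from Fano's inequality.
\end{proof}

\subsection{Tests and Labels}

We use the PCP theorem of quasilinear size \cite{BS,Dinur}, followed by the degree reduction of \cite{PY}. There are constants $\beta>0$ and $d$, and a polynomial-time map with the following properties. It sends a 3SAT instance with $n_0$ clauses to a formula $\Phi$ with $n\le n_0(\log n_0)^{O(1)}$ clauses. Each clause has at most three variables, and each variable occurs in between $1$ and $d$ clauses. If the instance is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\beta n$ clauses of $\Phi$, and we call $\Phi$ {\it far from satisfiable}.

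Let $\nu,\gamma_0,\gamma$ be as in Theorem \ref{main} (III). Fix rational numbers $\gamma_1,\gamma_2,\varepsilon>0$ and an integer $h\ge1$ such that
\begin{equation} \label{constants}
\gamma_0<\gamma_1<\gamma_2,\qquad\gamma_2\Big(1+\frac1h\Big)+2\varepsilon<\gamma.
\end{equation}
Put $\xi=\frac12(\varepsilon/2)^{2^h}$ and $\eta=\xi/(h2^{h+1})$. Note that $\eta\le\varepsilon$. All of these are constants, and we assume that $n$ is large in terms of them.

Let $T$ be the least integer with $T\ell^{\gamma_1}\ge n$, where $m=\lceil T^\nu\rceil$ and $\ell=\min\{m,T\}$. Then $n=\Theta(T\ell^{\gamma_1})$ and $T^{\min\{\nu,1\}}\le\ell\le T$. Set
\begin{gather*}
k=\lfloor\ell/\log\ell\rfloor,\qquad\kappa=\lceil\ell^{\gamma_2/h}\rceil,\qquad D=\lfloor\eta\kappa/6\rfloor,\qquad\rho=\lceil\log k\rceil^4/\kappa,\\
g=\lceil\eta^{-1}\log(100k)\rceil,\qquad b=\lfloor(T-k)/g^h\rfloor.
\end{gather*}
The elements of $[k]$ are the {\it tests}, and the elements of $[g]^h$ are the {\it teams}. In Section \ref{sec6} each team will have $b$ members. We make two independent random choices.

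First, choose uniformly random maps $\psi_1,\dots,\psi_g:[k]\to[\kappa]$. The {\it question} of test $t$ to team $J=(j_1,\dots,j_h)$ is
$$\psi_J(t)=(\psi_{j_1}(t),\dots,\psi_{j_h}(t))\in[\kappa]^h.$$

Second, choose an independent $\rho$-random family $U_C$ for each clause $C$. For a variable $z$, let $U_z^{r,s}$ be the union of the sets $U_C^{r,s}$ over the clauses containing $z$. Then $U_z$ is $\rho_z$-random for some $\rho_z\in[\rho,d\rho]$. For $u\in[\kappa]^h$, put
$$Z_u=\{z:\ u_r\in U_z^{r,0}\cup U_z^{r,1}\text{ for every }r\in[h]\}.$$

A {\it label} is a pair consisting of some $u\in[\kappa]^h$ and an assignment to $Z_u$. An assignment $x$ to $\bigcup_JZ_{\psi_J(t)}$ is {\it admissible for $t$} if it satisfies every clause whose variables all lie in this union. It gives team $J$ the label
$$L_J(t,x)=(u,x|_{Z_u}),\qquad\text{where }u=\psi_J(t).$$

\begin{lemma} \label{size}
With probability $1-o(1)$, we have $|Z_u|\le\eta b/2$ for every $u\in[\kappa]^h$.
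\end{lemma}

\begin{proof}
We have $b=\Theta(T/\log^hT)$ and
$$\mathbb{E}|Z_u|\le3n(2d\rho)^h=O(T\ell^{\gamma_1-\gamma_2}\log^{4h}T)=o(b).$$
The events $z\in Z_u$ and $z'\in Z_u$ are independent unless $z$ and $z'$ share a clause. So the variance of $|Z_u|$ is at most $3d\,\mathbb{E}|Z_u|$. By Chebyshev's inequality the bound fails for a given $u$ with probability $O(1/b)$. Finally, $\kappa^h=O(T^{\gamma_2})=o(b)$.
\end{proof}

\subsection{Reuse of Labels}

Suppose an admissible assignment $x_t$ has been chosen for every test $t$, and write $L_J(t)=L_J(t,x_t)$. Call a pair $(t,J)$ {\it popular} if $L_J(t')=L_J(t)$ for at least $D$ tests $t'$.

\begin{theorem} \label{reuse}
Let $\Phi$ be far from satisfiable. With probability at least $0.98-o(1)$, every choice of admissible assignments $x_1,\dots,x_k$ makes at most an $\varepsilon$ fraction of the pairs $(t,J)$ popular.
\end{theorem}

\begin{proof}
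By Lemma \ref{hash} (1), the maps $\psi_j$ are $(D,\eta)$-separating with probability at least $0.98$. Fix such maps, and let $c=\xi/2^{h+1}$.

{\it Step 1: a property of the families $U_C$.} Consider the $c$-expanding cube systems in which each map $u_{r,s}$ is a restriction of some $\psi_j$. There are at most $g^{2h}2^kk^{2^hk}=2^{O(k\log k)}$ of them. This collection does not depend on the families $U_C$.

Fix one such system, with graph $G$. Call a clause $C$ {\it good} if $G[U_C]$ is nonempty and $G[U_z]$ is connected for every variable $z$ of $C$. We have $\theta=\Omega(\log^{-2}k)$ and $\rho D=\Omega(\log^4k)$. So by Theorem \ref{connect} each clause is good with probability $1-o(1)$, uniformly over the systems. Changing one family $U_C$ affects the goodness of at most $3d$ clauses. By the bounded differences inequality \cite{McD}, the probability that at least $\beta n$ clauses are not good is $e^{-\Omega(n)}$.

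Since $k\log k\le T=o(n)$, a union bound applies. With probability $1-o(1)$, every system in the collection has fewer than $\beta n$ clauses that are not good. Assume this from now on.

{\it Step 2: popular pairs give a cube system.} Suppose that some choice of admissible assignments makes more than an $\varepsilon$ fraction of the pairs popular. For each team $J$, divide each fiber of the map $t\mapsto L_J(t)$ into {\it blocks} of exactly $D$ tests and a remainder of fewer than $D$ tests. Call $(t,J)$ {\it covered} if $t$ lies in a block of $J$. The blocks contain at least half of every fiber of size at least $D$. So at least an $\varepsilon/2$ fraction of the pairs are covered.

Choose a test $t$, and an index $j_{r,s}\in[g]$ for each slot, all independently and uniformly. For $\sigma\in\{0,1\}^h$, let $J_\sigma=(j_{1,\sigma_1},\dots,j_{h,\sigma_h})$. For any $F:[g]^h\to\{0,1\}$, applying the Cauchy--Schwarz inequality $h$ times gives $\mathbb{E}\prod_\sigma F(J_\sigma)\ge(\mathbb{E}F)^{2^h}$. Apply this for each $t$ to the indicator of being covered, and average over $t$ using convexity. All $2^h$ pairs $(t,J_\sigma)$ are thus covered with probability at least $(\varepsilon/2)^{2^h}=2\xi$.

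Say that $t$ {\it collides at $(\sigma,r)$} if it lies in a block of $J_\sigma$ that contains another test $t'$ with $\psi_j(t')=\psi_j(t)$, where $j=j_{r,1-\sigma_r}$. This index $j$ is uniform and independent of $(t,J_\sigma)$. Applying Lemma \ref{hash} (2) to each block shows that the probability of this collision is at most $2\eta$. So the probability of any collision is at most $h2^{h+1}\eta=\xi$.

We can therefore fix the indices $j_{r,s}$ so that at least $\xi k$ tests are covered for every $J_\sigma$ and collide nowhere. Let $X$ be the set of these tests, and let $u_{r,s}$ be the restriction of $\psi_{j_{r,s}}$ to $X$. Let $\mathcal P_\sigma$ consist of the nonempty intersections of $X$ with blocks of $J_\sigma$. The question is part of the label, so $u_{r,\sigma_r}$ is constant on each cell of $\mathcal P_\sigma$. There are no collisions, so $u_{r,1-\sigma_r}$ is injective on it. This is a cube system with at most $k/D$ cells in each partition.

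By Lemma \ref{extract} it has a $c$-expanding restriction, which belongs to the collection of Step 1. Let $G$ be the graph of this restriction.

{\it Step 3: a global assignment.} Each vertex $v$ of $G$ carries the common label of its block. This label is an assignment to $Z_{u(v)}$, where $u(v)=(u_1(v),\dots,u_h(v))$. Adjacent vertices carry restrictions of the same $x_t$, so they agree on their common variables.

Every vertex $v$ of $G[U_z]$ has $z\in Z_{u(v)}$. If $G[U_z]$ is nonempty and connected, all its vertices therefore give $z$ the same value. Call this value $x(z)$, and define $x$ arbitrarily on the other variables.

Let $C$ be a good clause, and let $v$ be a vertex of $G[U_C]$. For each variable $z$ of $C$, the vertex $v$ also belongs to $G[U_z]$. So the label of $v$ assigns all variables of $C$ and agrees with $x$ on them. By admissibility it satisfies $C$. Hence $x$ satisfies every good clause and violates fewer than $\beta n$ clauses. This contradicts the assumption on $\Phi$.
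\end{proof}

\section{The Lower Bound} \label{sec6}

Labels are too long to serve as actions. Each member of a team will instead play a hash value of the team's label.

\begin{proof}[Proof of Theorem \ref{main} (III)]
Given a 3SAT instance, carry out the construction of Section \ref{sec5}. If the bound of Lemma \ref{size} fails, stop and answer arbitrarily. Otherwise each test involves at most $g^h\eta b/2\le T$ variables. It thus has at most $2^T$ admissible assignments, and we list them. If some test has none, the instance is unsatisfiable and we stop.

The set $\mathcal L$ of labels has at most $\kappa^h2^{\eta b/2}$ elements. Choose uniformly random maps $\varphi_1,\dots,\varphi_b:\mathcal L\to[m-1]$. For large $T$ we have $m-1\ge6k/\eta$ and $\eta b\ge\log(100|\mathcal L|)$. So these maps are $(k,\eta)$-separating with probability at least $0.98$.

{\it The game.} There are $T$ players, each with the actions $0,1,\dots,m-1$. Players $1,\dots,k$ are {\it testers}, one for each test. Another $T_1=bg^h=(1-o(1))T$ players are {\it team members}, indexed by $(J,i)\in[g]^h\times[b]$. Any remaining players have no special role.

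A pure profile {\it passes test $t$} if there is an admissible assignment $x$ for $t$ such that every member $(J,i)$ plays $\varphi_i(L_J(t,x))$. The payoffs are as follows.

\quad If all players choose $0$, all receive $1$.

\quad If some but not all players choose $0$, all receive $0$.

\quad If no player chooses $0$, tester $t$ receives $R\kappa^{hT_1}$ when the profile passes test $t$, and $0$ otherwise. Every player who is not a tester receives $R$.

Let $p^0$ be the profile in which everybody chooses $0$. It is a strict Nash Equilibrium. Since $\gamma_2<\gamma$, the largest payoff is at most $\ell^T\le N$ for large $T$. The game can be written down in time $N^{O(1)}$.

A team member never receives more than $R$, so $\lambda^*\le R$. For each test, choose a pure profile without the action $0$ that passes it. The uniform distribution on these $k$ profiles pays each tester at least $R\kappa^{hT_1}/k\ge R$, and each other player $R$. Hence $\lambda^*=R$ by (\ref{DLP}).

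{\it Satisfiable formulas.} Let $x$ satisfy $\Phi$. Each member $(J,i)$ independently draws $u$ uniformly from $[\kappa]^h$ and plays $\varphi_i(u,x|_{Z_u})$. All other players play $1$. Test $t$ is passed whenever every member of every team $J$ draws $\psi_J(t)$, which has probability $\kappa^{-hT_1}$. So every player receives at least $R$.

A deviation to the action $0$ pays nothing. No player's payoff depends on which nonzero action she herself chooses. Thus this profile is a Nash Equilibrium, and (a) holds.

{\it Formulas far from satisfiable.} Assume that the conclusion of Theorem \ref{reuse} holds and that the maps $\varphi_i$ are $(k,\eta)$-separating. We first show that every mixed profile $p$ that avoids the action $0$ pays some tester less than $1$.

Suppose instead that $A_t[p]\ge1$ for all $t\in[k]$. Then each test is passed with probability at least $R^{-1}\kappa^{-hT_1}$. As test $t$ has at most $2^T$ admissible assignments, one of them, say $x_t$, satisfies
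$$\prod_{J,i}p_{J,i}\big(\varphi_i(L_J(t,x_t))\big)\ge2^{-T}R^{-1}\kappa^{-hT_1}.$$
Let $t$ be uniform in $[k]$, and regard $L_J=L_J(t,x_t)$ as a random variable. Take negative logarithms and average over $t$. Since entropy is at most cross-entropy,
\begin{equation} \label{upperH}
\sum_{J,i}H(\varphi_i(L_J))\le T+\log R+hT_1\log\kappa.
\end{equation}

On the other hand, if $(t,J)$ is not popular, then $L_J$ takes the value $L_J(t,x_t)$ with probability less than $D/k$. By Theorem \ref{reuse}, the average of $H(L_J)$ over the teams is therefore at least $(1-\varepsilon)\log(k/D)$. Each $L_J$ takes at most $k$ values, so Lemma \ref{hash} (3) gives
\begin{equation} \label{lowerH}
\sum_{J,i}H(\varphi_i(L_J))\ge T_1\Big((1-\varepsilon)\log\frac kD-1-\eta\log k\Big).
\end{equation}
Divide (\ref{upperH}) and (\ref{lowerH}) by $T\log\ell$. We obtain
$$(1-\varepsilon)\Big(1-\frac{\gamma_2}{h}\Big)-\eta\le1-\gamma+\gamma_2+o(1).$$
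Since $\eta\le\varepsilon$, this implies $\gamma\le\gamma_2(1+1/h)+2\varepsilon+o(1)$. For large $T$ this contradicts (\ref{constants}).

Now let $p\ne p^0$ be arbitrary. Let $y_0<1$ be the probability that everybody plays $0$, and let $y_1$ be the probability that nobody does. If $y_1=0$, every player receives $y_0<1$. Otherwise, condition each player on not playing $0$, and call the resulting profile $p'$. Some tester $t$ has $A_t[p']<1$, so
$$A_t[p]=y_0+y_1A_t[p']<y_0+y_1\le1.$$
Thus (b) holds.

{\it Running time.} The construction fails with probability at most $0.04+o(1)$. Suppose a bounded-error algorithm distinguishes (a) from (b) in time $N^{O(\ell^{\gamma_0})}$. Running it on our game decides the 3SAT instance with bounded error in time $2^{O(T\ell^{\gamma_0}\log T)}$, apart from the polynomial time needed to produce $\Phi$. We have $n=\Theta(T\ell^{\gamma_1})$, $\gamma_1>\gamma_0$, and $T^{\min\{\nu,1\}}\le\ell\le T$. So this time is $2^{O(n^{1-2\delta})}$ for some constant $\delta>0$. As $n\le n_0(\log n_0)^{O(1)}$, it is $2^{O(n_0^{1-\delta})}$. This contradicts RSH.
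\end{proof}

\begin{remark}
A satisfying assignment costs each team member a factor $\kappa^h$ in probability. Reuse of labels is excluded only beyond $D=\Theta(\kappa)$ times. So the gap is about $\ell/\kappa^{h+1}$ per player, while the game is hard for time about $N^{\kappa^h}$. With a single level, the factor $(\ell/K)^T$ would be ruled out only up to time about $N^{\sqrt K}$. Taking $h$ large removes this loss.
\end{remark}

\section*{Final Remarks}

We have determined the trade-off between running time and approximation factor for the multilinear maximin value. The result holds for nonnegative games whose number of actions is a fixed power of the number of players, and the lower bound assumes RSH. One end of the trade-off is the linear program of \cite{Kal}, whose exponent no polynomial-time algorithm can improve by a constant factor. At the other end, recognizing gap-free games takes nearly as long as an exhaustive search over supports. In particular, under RSH gap-free games have no characterization that can be tested in polynomial time when the number of players is part of the input.

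The lower bound also applies to the aim of doing as well as the best Nash Equilibrium. In case (a) of Theorem \ref{main} some equilibrium pays everybody at least $R$. A profile paying everybody more than $1$ would certify that case (b) does not hold. So even finding such a profile, whether or not it is an equilibrium, is subject to the same lower bound.

Two questions remain. Our reduction is randomized, and we have not derived the result from the deterministic Satisfiability Hypothesis. Also, the argument needs the number of actions to grow. For bounded $m$, a search over a grid achieves the factor $(1+\delta)^T$ in polynomial time for every fixed $\delta>0$. We do not know whether the factor $2^{o(T)}$ is achievable in that case.

\end{document}
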